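# Restoring Random Wholes from Weak Cues Forces Grandmother Cells in Monostable Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent models of part-whole perception often assign a neuron to each stored whole. We prove that something close to this design is forced in a broad class of networks. Consider a symmetric network of $N$ rectifying neurons, with any number of hidden layers, that has a unique steady state for every input. Its $n$ part neurons receive a noisy cue of strength $\lambda\ge n^{-1/2}$ for one of $M\ge n$ random wholes, and restore the whole with relative error at most $\lambda$. If $\lambda\sqrt{\log M\log N}$ is small, then most wholes have a dedicated neuron. The whole accounts for a fraction $\Omega(1/(\lambda^2n\log N))$ of that neuron's firing over the entire lexicon, and is correlated with its receptive field. This fraction is optimal up to logarithmic factors. For networks of polynomial size near the limit of detection, it is $\Omega(1/\log^2M)$. Weaker forms hold for larger errors, for asymmetric networks obeying a monotonicity condition, and for other activation functions. Weak cues are essential: for strong cues, $O(n^2M^{1/2+\eta})$ neurons suffice for any fixed $\eta>0$.

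&nbsp;

The interactive activation model [14] contains a neuron for every word it knows. Jain, Zhigulin and Seung [11] analyzed a symmetric version of this model. They showed how feedback from a neuron representing a whole can supply missing parts and suppress extraneous ones. They also pointed out two features of their network. It relies on a "grandmother cell" representation, and it can have many stable states unrelated to the stimulus, which they regarded as a defect.

Whether perception needs such localist representations has long been disputed [2, 15]. One might expect that a better designed network could dispense with both features, converging reliably to one state while spreading each whole over a population of broadly tuned neurons.

Here we show that this is impossible for symmetric rectifying networks, when the wholes are nearly orthogonal and must be restored from weak cues in the layer that receives the stimulus. If such a network is monostable, then a whole without a dedicated neuron is, on average, restored hardly better than by a constant output. We assume nothing about depth, sparsity of connections, size of weights, or learning rule. The number of neurons enters only through its logarithm, so the conclusion holds even when neurons greatly outnumber wholes.

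We also determine, up to logarithmic factors, how many random wholes can share such a neuron under accurate restoration from weak cues. The answer is the total signal-to-noise ratio of the cue.

## 1 Network model

There are $n\ge2$ parts and $M\ge2$ wholes. As in [11], $\xi^a_i=1$ if whole $a$ contains part $i$, and $\xi_i^a=0$ otherwise. We write $s^a=2\xi^a-\mathbf 1$ for the signed pattern. The lexicon is *random* if all the $s_i^a$ are independent fair signs.

The network has $N$ neurons, with dynamics

$$\dot x_k+x_k=[u_k]^+,\qquad u=Wx+b+\kappa\,(B,0). \tag{1}$$

The first $n$ are P-neurons, with activities $P$. Only these receive the stimulus $B\in\mathbb R^n$, and the others are hidden. The biases $b$ and gain $\kappa>0$ are arbitrary, and self-connections are allowed.

Except in Section 3, $W$ is symmetric and all its eigenvalues are less than one. We call such a network *monostable*. For symmetric $W$, this condition holds exactly when there is one steady state for every input to the $N$ neurons [5]. Apart from the marginal case of an eigenvalue equal to one, it says that there are no forbidden sets [9]. From now on $x$, $u$ and $P$ denote steady state values.

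A cue for whole $a$ is

$$B=\lambda s^a+g,\qquad g\sim\mathcal N(0,I). \tag{2}$$

Its total signal-to-noise ratio is $\lambda^2n$. When $\lambda$ is small, the evidence about almost half of the parts has the wrong sign. The network must fill in some parts and suppress others. Its *error* $\varepsilon$ is defined by

$$\varepsilon^2=\frac4n\,\mathbb E\,|P-\xi^a|^2, \tag{3}$$

where $a$ is uniform. The constant output $P=\frac12\mathbf 1$ has $\varepsilon=1$.

To describe single neurons, we allow part of the noise to be frozen across trials. Fix $0<t\le1$ and write $g=\sqrt{1-t^2}\,g_0+t\zeta$, where the background $g_0$ and the fresh noise $\zeta$ are independent standard Gaussian vectors. The *tuning curve* and *receptive field* of neuron $k$ are

$$r_k^a=\mathbb E[x_k\mid a,g_0],\qquad F_k=\mathbb E[\zeta\min(u_k,0)\mid g_0]. \tag{4}$$

Thus $F_k$ is obtained by correlating the noise with the subthreshold input. The main case is $t=1$. Then nothing is frozen, and (4) gives ordinary trial averages.

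## 2 Necessity of dedicated neurons

Neuron $k$ is *$m$-selective* for whole $a$ if

$$r_k^a>\frac1m\sum_{a'=1}^Mr_k^{a'}. \tag{5}$$

The sum includes any baseline firing. A neuron can be $m$-selective for fewer than $m$ wholes. It is *$m$-dedicated* to $a$ if, in addition, the cosine of the angle between $F_k$ and $s^a$ exceeds $m^{-1/2}$. Let $f_m$ be the fraction of wholes with no $m$-dedicated neuron, averaged over backgrounds.

The lexicon enters through one quantity, which measures how well a single template can match $m$ wholes at once:

$$\Gamma_m^2=\max_{|e|=1}\ \max_{|S|=m}\ \frac1m\sum_{a\in S}(e\cdot s^a)^2. \tag{6}$$

For a random lexicon, $\Gamma_m^2=O(n/m+\log M)$.

Our main result is Theorem 1 in the Appendix. For every lexicon, every monostable network, and $n^{-1/2}\le\lambda\le1$,

$$f_m\ \le\ \varepsilon^2+C\Big(\frac\lambda t+t\varepsilon\Big)\,\Gamma_m\sqrt{\log N}, \tag{7}$$

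where $C$ is an absolute constant. Two cases are of interest for a random lexicon with $n\le M$. Fix a small $\eta>0$.

* **Accurate restoration.** Let $\varepsilon\le\lambda$ and $t=1$. If $\lambda^2\log M\log N$ is small enough, then all but a fraction $\varepsilon^2+\eta$ of the wholes have an $m$-dedicated neuron with $m=O(\lambda^2n\log N)$.
* **Coarse restoration.** Let $\lambda<\varepsilon<1$ and $t^2=\lambda/\varepsilon$. If $\lambda\varepsilon\log M\log N$ is small enough, the same holds with $m=O(\lambda\varepsilon n\log N)$. Here the neuron may depend on the frozen background.

The idea of the proof is to compare two trials. For each neuron, multiply its firing on one trial by its depth below threshold on the other. In a monostable network, the sum of these products is bounded in terms of the stimuli and the P layer alone, and the bound is small for weak cues. It follows that a restored whole is essentially a combination of receptive fields with small total weight. A neuron that fires for many wholes uses some of this weight on each of them, but its receptive field can match only a few.

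The receptive field also describes top-down influence. Suppose that no neuron is exactly at threshold, which is almost surely true for almost every $b$. Let $S$ be the active set, and let $k$ be a silent hidden neuron. Then $\partial u_k/\partial B_i=\kappa[W_{kS}(I-W_{SS})^{-1}]_i$ for active P-neurons $i$, and the derivative is zero for silent ones. By symmetry, this is $\kappa$ times the change in $P_i$ per unit of activity imposed on $k$. Gaussian integration by parts shows that $F_k$ is proportional to the average of this effect over the trials on which $k$ is silent. So the top-down effect of a dedicated hidden neuron is positively correlated with its whole. In this setting, the hypothesis of [11] that feedback reflects part-whole relationships is a consequence of the task.

## 3 Asymmetric synapses and other nonlinearities

Replace the rectification in (1) by functions $\phi_k$ that are nondecreasing and 1-Lipschitz. Allow $W$ to be asymmetric, provided that

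$$A=I-\tfrac12(W+W^T)\quad\text{is positive definite.} \tag{8}$$

These are the *monotone* networks of [19]. The antisymmetric part of $W$, such as arises in excitatory-inhibitory loops, is unrestricted. Condition (8) is sufficient for a unique steady state, though not necessary.

Inequality (7) still holds, with a weaker notion of dedication (Theorem 2). For asymmetric rectifying networks, (5) is satisfied either by the firing rate of a neuron or by its depth below threshold. In the second case the neuron signals the whole by falling silent. For general $\phi_k$, (5) is satisfied by the excursion of $x_k$, or of $u_k-x_k$, beyond some level. We make no claim about receptive fields in these cases.

## 4 Sharing of neurons between wholes

Some sharing is possible. Divide a random lexicon with $n\le M$ into groups of $q$ wholes, and represent the members of each group by the columns of a Hadamard matrix. This gives a monostable network with fewer than $2M$ hidden neurons, none of which is $m$-selective for $m\le q/3$. It restores accurately as long as $q$ is at most a small multiple of $\lambda^2n/\log M$ (Theorem 3, which assumes that $q$ is a power of two dividing $M$).

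For accurate restoration from weak cues, the least $m$ that can be guaranteed therefore lies between constant multiples of

$$\frac{\lambda^2n}{\log M}\qquad\text{and}\qquad\lambda^2n\log N. \tag{9}$$

Strong cues permit much more sharing. Fix $0<\eta<1/4$. If $\lambda$ and $n/\log M$ exceed a constant depending on $\eta$, a monostable network with $O(n^2M^{1/2+\eta})$ neurons restores a random lexicon with exponentially small error (Theorem 4). When $n=M^{o(1)}$, almost no whole then has even an $M^{1/2-2\eta}$-selective neuron. So dedicated neurons are not needed merely to store the lexicon.

## 5 Example: a lexicon near the limit of detection

The cue (2) carries at most $\lambda^2n/2$ nats about $a$. No observer can identify the whole reliably unless $\lambda^2n$ is at least of order $\log M$. Take a random lexicon with $\log^3M\ll n\le M$, and let $\lambda^2n$ be a large constant times $\log M$.

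The case $q=1$ of Theorem 3 restores this lexicon accurately. It has one hidden neuron per whole, which excites its own parts and inhibits the others. This is the architecture of [11], with lateral and self-interactions adjusted to make the network monostable.

Now take any other monostable network with $\varepsilon\le\lambda$ and, say, $N\le M^{10}$. By (7), 99% of the wholes have an $O(\log^2M)$-dedicated neuron. Its response to the whole exceeds its average response over the lexicon by a factor of order at least $M/\log^2M$.

Randomness is not essential to this conclusion. It also holds, at the same cue strength and error, for any lexicon whose pairwise correlations $|s^a\cdot s^{a'}|/n$ are $o(1/\log^2M)$.

## 6 Discussion

A symmetric rectifying network that restores nearly orthogonal wholes from weak cues cannot be both monostable and free of dedicated neurons. It may contain any number of broadly tuned neurons as well, within the logarithmic allowance in (7), but they cannot do the job alone.

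Earlier comparisons of local and distributed codes concern particular architectures. Unary memories were studied in [1], and the dense associative memories of [12] use a hidden neuron per pattern. Distributed networks can store exponentially many patterns that have special structure [4, 16]. Selective units have also been observed to emerge in training [3]. We know of no earlier theorem that forces selective tuning in every network of a comparably broad class.

The closest mathematics is the theory of extended formulations, which bounds the size of linear programs through nonnegative factorizations [20]. The products of firing and subthreshold depth play the role of such a factorization. The idea of controlling low-degree correlations of the nonnegative factors comes from Fawzi [7]; see also [6]. Bounds nearly linear in the number of vertices appear in [13], and applications to feedforward networks in [10]. Those results count variables, and are silent once there is a variable for each vertex. Inequality (7) describes what the variables do, and tolerates constant error in the output.

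Several cases remain open. Networks with forbidden sets, including the winner-take-all regime of [11], are not covered. Neither are networks that report the whole in a separate output layer. We have not closed the logarithmic gap in (9), nor located the transition between cue strengths of order $1/\log M$ and of order one.

## A Appendix: Comparing two trials

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. For a random vector, $\|v\|_p=(\mathbb E|v|^p)^{1/p}$.

Sections A.1–A.3 apply to any monotone network. A nondecreasing 1-Lipschitz function is the proximal map of a convex function, so under (8) the equations $x_k=\phi_k(u_k)$ have exactly one solution [19]. Put $w=u-x$. Then $w_k=\psi_k(u_k)$, where $\psi_k(v)=v-\phi_k(v)$ is also nondecreasing.

For two stimuli $B,B'$, subtract the definitions of $u,u'$ and take the inner product with $x-x'$. This gives

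$$D:=\kappa(B-B')\cdot(P-P')=\sum_k(x_k-x_k')(w_k-w_k')+(x-x')^TA(x-x'). \tag{10}$$

Every term on the right is nonnegative. In particular, $x$ is a Lipschitz function of $B$, so all moments used below are finite.

### A.1 Overlaps among wholes

Fix an integer $1\le m\le M$ and write $\Gamma=\Gamma_m$. Suppose that $0\le p_a\le1/m$ and $\sum_ap_a\le1$. For a unit vector $e$, the sum $\sum_ap_a(e\cdot s^a)^2$ is at most the mean of the $m$ largest squares. Together with the Cauchy–Schwarz inequality, this gives

$$\sum_ap_a(e\cdot s^a)^2\le\Gamma^2,\qquad\Big|\sum_ap_as^a\Big|\le\Gamma. \tag{11}$$

The number $m\Gamma_m^2$ is the largest eigenvalue of a Gram matrix of $m$ wholes. Hence $\Gamma_m^2\ge n/m$. If all pairwise correlations have absolute value at most $\mu$, then $\Gamma_m^2\le n(1/m+\mu)$.

An $m\times n$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt n+v)$ with probability at least $1-2e^{-v^2}$ [18, Theorem 4.4.5]. Take $v^2=4m\log M$ and sum over subsets and over $m$. With probability at least $1-1/M$, a random lexicon satisfies

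$$\Gamma_m^2\le C(n/m+\log M)\qquad\text{for all }m. \tag{12}$$

### A.2 A bound for pairs of trials

The first lemma is a simultaneous form of the standard Gaussian level-one inequality.

**Lemma 1.** *Let $u_1,\dots,u_N$ be functions of a standard Gaussian vector $\zeta$. There is a function $\Lambda(\zeta)\ge0$ with $\Pr[\Lambda>v]\le2Ne^{-v^2/2}$ for $v\ge0$, such that*

$$\big|\mathbb E[\zeta\,h(u_k)]\big|\le\mathbb E[\Lambda\,h(u_k)]$$

*for every $k$ and every nonnegative monotone $h$ with $h(u_k)$ square integrable.*

*Proof.* Let $p_k(v)=\min(\Pr[u_k\le v],\Pr[u_k\ge v])$, and set

$$\Lambda=\max_k\sqrt{2\log(1/p_k(u_k))}.$$

The tail bound follows from $\Pr[p_k(u_k)\le p]\le2p$.

Let $H$ be the event that $u_k$ lies in a given half-line, and suppose it has probability $p>0$. For a unit vector $e$ and $\sigma>0$, Jensen's inequality gives $\exp(\sigma\mathbb E[e\cdot\zeta\mid H])\le e^{\sigma^2/2}/p$. Optimizing over $\sigma$ and $e$ yields $|\mathbb E[\zeta\mid H]|\le\sqrt{2\log(1/p)}$. On $H$ we have $p_k(u_k)\le p$, so $\Lambda\ge\sqrt{2\log(1/p)}$. This proves the claim for indicators of half-lines. The general case follows from $h=\int_0^\infty1[h>v]\,dv$. $\square$

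Assume now that $n^{-1/2}\le\lambda\le1$ and $\varepsilon\le1$. Write $Q=2P-\mathbf 1$, so that

$$\|Q-s^a\|_2=\varepsilon\sqrt n,\qquad\|Q\|_2\le2\sqrt n.$$

Run two trials with the same background $g_0$ and independent pairs $(a,\zeta)$ and $(a',\zeta')$. Primes denote quantities of the second trial. Apply Lemma 1 to the $u_k'$ as functions of $\zeta'$, conditionally on $(g_0,a')$. The resulting $\Lambda$ is a function of the second trial. Set

$$T=\kappa n(\lambda+t^2\varepsilon)\sqrt{\log N}.$$

**Lemma 2.** *$\mathbb E[(1+\Lambda)D]\le CT$.*

*Proof.* The trials are exchangeable, and $\zeta'$ is independent of $Q$. Hence

$$\mathbb ED=\kappa\,\mathbb E[(B-B')\cdot Q]=\kappa\lambda\,\mathbb E[(s^a-s^{a'})\cdot Q]+\kappa t\,\mathbb E[\zeta\cdot Q].$$

The first term is at most $4\kappa\lambda n$. Since $Q$ is a function of $(a,g)$ and $\mathbb E[\zeta\mid a,g]=tg$,

$$\mathbb E[\zeta\cdot Q]=t\,\mathbb E[g\cdot(Q-s^a)]\le t\varepsilon n.$$

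Thus $\mathbb ED\le\kappa n(4\lambda+t^2\varepsilon)$.

Let $\Lambda_0=6\sqrt{\log N}$. The tail bound of Lemma 1 gives $\|\Lambda1[\Lambda>\Lambda_0]\|_4\le C/N$. Since $D\ge0$, Hölder's inequality yields

$$\mathbb E[\Lambda D]\le\Lambda_0\mathbb ED+\frac{C\kappa}N\|B-B'\|_4\|P-P'\|_2\le\Lambda_0\mathbb ED+\frac{C\kappa n}N.$$

The last term is at most $CT$, because $1/N\le1/n\le\lambda$. $\square$

### A.3 Correlating one trial with the noise of the other

Let $U=U(g_0)$ be a set of wholes, depending measurably on the background, and let $f=\Pr[a\in U]$. Define

$$\bar s=\frac1M\sum_{a\in U}s^a,\qquad z^a=1[a\in U]\,s^a-\bar s,\qquad\chi=z^a\cdot\zeta'.$$

By (11), $|\bar s|\le\Gamma$. Given $g_0$, the trials are independent, and both $z^a$ and $\zeta'$ have mean zero. Therefore $\chi$ is orthogonal to every function of $g_0$ and a single trial.

**Lemma 3.** *The following bounds hold:*

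$$\kappa\,\mathbb E[\chi\,B'\cdot P]\ge\tfrac14\kappa tn(f-\varepsilon^2)-C\Gamma T, \tag{13}$$

$$\big|\mathbb E[\chi\,x^TAx']\big|\le C\Gamma T,\qquad\kappa\,\big|\mathbb E[\chi\,B\cdot P']\big|\le C\Gamma T. \tag{14}$$

*Proof.* Averaging over $\zeta'$ gives

$$\mathbb E[\chi\,B'\cdot P]=t\,\mathbb E[z^a\cdot P]=\tfrac t2\,\mathbb E[z^a\cdot Q].$$

From $2s^a\cdot Q\ge n-|Q-s^a|^2$ we get $2\,\mathbb E\big[1[a\in U]\,s^a\cdot Q\big]\ge n(f-\varepsilon^2)$. Also $|\mathbb E[\bar s\cdot Q]|\le2\Gamma\sqrt n\le2\Gamma\lambda n$. This proves (13).

For (14), let $v$ and $v'$ be vector functions of the first and second trial, respectively. Put $V=\mathbb E[\zeta'v'^T\mid g_0]$. Bessel's inequality gives $\|V\|_F^2\le\mathbb E[|v'|^2\mid g_0]$. Centering reduces second moments, so (11) gives $\mathbb E[|V^Tz^a|^2\mid g_0]\le\Gamma^2\|V\|_F^2$. Hence

$$\big|\mathbb E[\chi\,v\cdot v']\big|=\big|\mathbb E[(V^Tz^a)\cdot v]\big|\le\Gamma\|v\|_2\|v'\|_2. \tag{15}$$

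Take $v=A^{1/2}(x-\bar x)$ and $v'=A^{1/2}(x'-\bar x)$, where $\bar x=\mathbb E[x\mid g_0]$. Then $v\cdot v'$ differs from $x^TAx'$ by single-trial terms. By (10),

$$\|v\|_2^2=\|v'\|_2^2=\tfrac12\mathbb E[(x-x')^TA(x-x')]\le\tfrac12\mathbb ED.$$

The first bound in (14) now follows from Lemma 2.

In $\mathbb E[\chi\,B\cdot P']$, the terms of $B$ containing $g_0$ and $\zeta$ contribute zero. The second bound follows from (15) with $v=\lambda s^a$ and $v'=Q'/2$. $\square$

### A.4 Dedicated neurons

**Theorem 1.** *Consider any lexicon and any network (1) with $W$ symmetric and all its eigenvalues less than one. Let $n^{-1/2}\le\lambda\le1$ and $0<t\le1$, and let $1\le m\le M$ be an integer. Then*

$$f_m\le\varepsilon^2+C\theta\,\Gamma_m\sqrt{\log N},\qquad\text{where }\theta=\lambda/t+t\varepsilon.$$

*Proof.* We may assume $\varepsilon\le1$. Let $U$ be the set of wholes with no $m$-dedicated neuron, so that $f=f_m$.

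Let $y'=[-u']^+$. At a steady state, $y'=Ax'-b-\kappa(B',0)$. Taking the inner product with $x$ gives

$$\kappa B'\cdot P=-x\cdot y'+x^TAx'-b\cdot x.$$

Multiply by $\chi$ and average. The last term vanishes, and Lemma 3 gives

$$\tfrac14\kappa tn(f-\varepsilon^2)\le-\mathbb E[\chi\,x\cdot y']+C\Gamma T. \tag{16}$$

By conditional independence and (4),

$$-\mathbb E[\chi\,x\cdot y'\mid g_0]=\frac1M\sum_k\sum_ar_k^a\,z^a\cdot F_k.$$

Fix $k$ and put $R_k=\sum_ar_k^a$. The inner sum has three parts, each at most $\Gamma R_k|F_k|$:

1. The terms $r_k^as^a\cdot F_k$ with $a\in U$ and $r_k^a\le R_k/m$ are bounded by (11).
2. For the other $a\in U$, the neuron is selective but not dedicated. Therefore $s^a\cdot F_k\le\sqrt{n/m}\,|F_k|\le\Gamma|F_k|$.
3. The centering contributes $-R_k\,\bar s\cdot F_k$, and $|\bar s|\le\Gamma$.

Since $y_k'$ is a nonnegative monotone function of $u_k'$, Lemma 1 and averaging over $a'$ give $|F_k|\le\mathbb E[\Lambda y_k'\mid g_0]$. Also $R_k/M=\mathbb E[x_k\mid g_0]$. Hence

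$$-\mathbb E[\chi\,x\cdot y']\le3\Gamma\,\mathbb E[\Lambda\,x\cdot y'].$$

For rectification, the sum over $k$ in (10) equals $x\cdot y'+x'\cdot y$. Thus $x\cdot y'\le D$, and Lemma 2 bounds the right side by $C\Gamma T$. Substitute in (16) and divide by $\kappa tn/4$. $\square$

**Corollary 1.** *Let the lexicon be random, with $n\le M$. With probability at least $1-1/M$, the following holds for every network, $\lambda$ and $t$ as in Theorem 1, and every $0<\eta<1$. If $\theta\sqrt{\log M\log N}\le c\eta$, then*

$$f_m\le\varepsilon^2+\eta\qquad\text{for}\quad m=\lceil C\theta^2n\log N/\eta^2\rceil.$$

*Proof.* Substitute (12) in Theorem 1. The terms arising from $n/m$ and $\log M$ are each at most $\eta/2$ if $C$ is large and $c$ is small. Decreasing $c$ also ensures $m\le n\le M$. $\square$

### A.5 Monotone networks

A *channel* of neuron $k$ is a quantity $[\pm(x_k-\ell)]^+$ or $[\pm(w_k-\ell)]^+$, where $\ell\in\mathbb R$. For a rectifying neuron we admit only the two channels $x_k$ and $[-u_k]^+$. Given $g_0$, a channel is $m$-selective for $a$ if its conditional means satisfy (5).

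**Theorem 2.** *Let each $\phi_k$ be nondecreasing and 1-Lipschitz, and assume (8). For $\lambda,t,m$ as in Theorem 1, the fraction of wholes with no $m$-selective channel, averaged over backgrounds, is at most $\varepsilon^2+C\theta\,\Gamma_m\sqrt{\log N}$.*

*Proof.* Assume $\varepsilon\le1$, and let $U$ be the set of these wholes. Multiply (10) by $\chi$, average, and drop the single-trial terms. Lemma 3 gives

$$\tfrac14\kappa tn(f-\varepsilon^2)\le\big|\mathbb E[\chi\,(x-x')\cdot(w-w')]\big|+C\Gamma T. \tag{17}$$

Let $\dot\phi_k,\dot\psi_k\ge0$ denote the derivatives, which exist almost everywhere. Integrate the derivative of $v\mapsto(x_k-\phi_k(v))(w_k-\psi_k(v))$ between $u_k$ and $u_k'$. This expresses $(x_k-x_k')(w_k-w_k')$ as

$$\sum_\pm\int1[\pm(v-u_k')>0]\Big(\dot\psi_k(v)\,[\pm(x_k-\phi_k(v))]^++\dot\phi_k(v)\,[\pm(w_k-\psi_k(v))]^+\Big)dv.$$

This is a nonnegative mixture of products $hI'$. Here $h$ is a channel on the first trial, and $I'$ is the indicator of a half-line for $u_k'$. For rectification, only the two admitted channels occur.

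For one such product, let $r^a=\mathbb E[h\mid a,g_0]$ and $R=\sum_ar^a$. We have $r^a\le R/m$ on $U$, so (11) gives $|\sum_ar^az^a|\le2\Gamma R$. By Lemma 1,

$$\big|\mathbb E[\chi hI'\mid g_0]\big|\le\frac{2\Gamma R}M\,\mathbb E[\Lambda I'\mid g_0]=2\Gamma\,\mathbb E[\Lambda hI'\mid g_0].$$

Integrate over the mixture and sum over $k$. The first term on the right of (17) is at most $2\Gamma\,\mathbb E[\Lambda D]\le C\Gamma T$, which proves the theorem. $\square$

### A.6 Networks with shared neurons

Both constructions use the familiar device of solving a linear program with a network of penalties, as in [17].

**Lemma 4.** *Let $\mathcal K=\{x\in\mathbb R^N:x\ge0,\ Lx=d\}$ be nonempty and bounded, and let $P$ denote the first $n$ coordinates. For $0<\kappa\le1$, the network (1) with $W=(1-\kappa^2)I-L^TL$ and $b=L^Td$ is monostable. Its steady state satisfies $|x|\le C_1(1+|B|)$, with $C_1$ independent of $\kappa$. As $\kappa\to0$, every limit point of $x$ maximizes $B\cdot P$ on $\mathcal K$.*

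*Proof.* The matrix $I-W$ is positive definite. The steady state equations are the optimality conditions for minimizing

$$\tfrac12|Lx-d|^2+\tfrac12\kappa^2|x|^2-\kappa B\cdot P$$

over $x\ge0$. Comparison with a maximizer $x^*\in\mathcal K$ gives

$$\tfrac12|Lx-d|^2\le\tfrac12\kappa^2|x^*|^2+\kappa B\cdot(P-P^*).$$

Since $\mathcal K$ is bounded, $|Lx|/|x|$ is bounded away from zero for nonzero $x\ge0$. The bound on $|x|$ follows. The same inequality then gives $Lx\to d$ and $B\cdot P\ge B\cdot P^*-\kappa|x^*|^2/2$. $\square$

The bound on $|x|$ lets us pass to the limit in errors and tuning curves by dominated convergence.

**Theorem 3.** *Let the lexicon be random, with $n\le M$. Let $q$ be a power of two dividing $M$, and suppose that $\lambda\le1$ and $\lambda^2n\ge Cq\log M$. With probability at least $1-1/M$, there is a monostable network with $N<n+2M$ and $\varepsilon\le\lambda$ whose tuning curves at $t=1$ satisfy*

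$$r_k^a\le\frac3q\sum_{a'}r_k^{a'}\qquad\text{for all }k,a.$$

*Proof.* Divide the wholes into groups $G$ of size $q$. Index the columns of a $q\times q$ Hadamard matrix $H$, whose first row is all ones, by the members of each group. Put

$$v_{Gj}=\frac1q\sum_{a\in G}H_{ja}s^a,\qquad\text{so that}\quad s^a=\sum_jH_{ja}v_{Gj}\quad(a\in G).$$

Introduce hidden variables $h_{Gj}^\pm\ge0$, omitting $h_{G1}^-$ and treating it as zero. Define $\mathcal K$ by $P\ge0$ and

$$h_{Gj}^++h_{Gj}^-=h_{G1}^+,\qquad\sum_Gh_{G1}^+=1,\qquad2P-\mathbf 1=\sum_{G,j}(h_{Gj}^+-h_{Gj}^-)v_{Gj}.$$

A whole $a\in G$ gives a point $x^a\in\mathcal K$ with $P=\xi^a$. For each $j$, the variable of group $G$ with sign $H_{ja}$ equals one, and all others vanish. Each hidden variable equals one for at least $q/2$ wholes.

Three events concerning the lexicon are unlikely:

1. For given $a,G,j$, the sum $\sum_{a'\in G\setminus\{a\}}H_{ja'}\,s^a\cdot s^{a'}$ consists of at most $qn$ independent signs. Its absolute value exceeds $n/4$ with probability at most $2e^{-n/(32q)}$.
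2. We have $|qv_{Gj}|^2>4qn$ with probability at most $e^{-n/2}$, because $\mathbb Ee^{X^2/(4q)}\le\sqrt2$ for a sum $X$ of $q$ independent signs.
3. A given part lies in fewer than $M/3$ wholes with probability at most $e^{-M/18}$.

For large $C$, none of these occurs with probability at least $1-1/M$. Fix such a lexicon and a whole $a$. Except with probability $2Me^{-\lambda^2n/(128q)}\le M^{-3}$ over the noise, $|g\cdot qv_{Gj}|<\lambda n/4$ for all $G,j$. In that event,

$$H_{ja}\,B\cdot v_{Gj}>\frac{\lambda n}{2q}\quad(a\in G),\qquad|B\cdot v_{Gj}|<\frac{\lambda n}{2q}\quad(a\notin G).$$

For each $j$, the variables $h^\pm_{Gj}$ sum to one over groups and signs. The point $x^a$ puts all this weight on the strictly largest coefficient. It is therefore the unique maximizer of $B\cdot P$.

On $\mathcal K$, hidden variables are at most one. Also $|2P_i-1|\le\sqrt q$, since $\sum_j(v_{Gj})_i^2=1$. As $\kappa\to0$, Lemma 4 gives

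$$\limsup\varepsilon^2\le4qM^{-3}<\lambda^2,\qquad\limsup r_k^a\le1+\sqrt q\,M^{-3},\qquad\liminf\sum_ar_k^a\ge\frac q2(1-M^{-3}).$$

For P-neurons the last bound uses $M/3\ge q/2$. A sufficiently small $\kappa$ completes the proof. $\square$

### A.7 Strong cues

The last construction is in the spirit of decoding by linear programming [8].

**Theorem 4.** *For each $0<\eta<1/4$ there is a constant $K$ with the following property. Let the lexicon be random, with $n\ge K\log M$, and let $\lambda\ge K$. With probability tending to one as $M\to\infty$, there is a monostable network with $N=O(n^2M^{1/2+\eta})$ and $\varepsilon^2\le5e^{-n/2}$.*

*Proof.* Take $M$ large and put $\ell=\lceil(\frac12+\eta)\log_2M\rceil$. Call two strings in $\{0,1\}^\ell$ *near* if they differ in at most $\rho\ell$ places. Choose $0<\rho<1/2$ with binary entropy at most $\eta/4$. Then at most $M^{\eta/4}$ strings are near any given one.

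Choose $J=\lfloor n/(2\ell)\rfloor$ disjoint windows of parts, each consisting of a left and a right block of length $\ell$. Let $R=\lceil4/\eta\rceil$. A window is *good* for $a$ if both of the following hold:

1. No other whole is near $a$ in both blocks.
2. Among the other wholes near $a$ in the right block, at most $R$ share any one left string.

The first condition fails with probability at most $M^{1+\eta/2}2^{-2\ell}\le M^{-\eta}$. In the second, the count for a given left string is binomial with mean at most $M^{-\eta}$. That condition therefore fails with probability at most $2^\ell M^{-\eta R}\le M^{-\eta}$.

Different windows are independent, so at least half are bad for $a$ with probability at most $(8M^{-\eta})^{J/2}$. This is at most $M^{-2}$ once $K$ is large enough that $J\ge8/\eta$. We may thus assume that every whole has at least $J/2\ge n/(8\ell)$ good windows.

Define a polytope with variables $P\in[0,1]^n$ and, for each window, probability distributions $p,p'$ on $\{0,1\}^\ell$. Require their means to equal $P$ on the left and right blocks, respectively. For a part $i$, a bit $v$ and a right string $j$, let $\mathcal L(i,v,j)$ be the set of left strings of wholes that have right string $j$ and $\xi_i=v$. For each window, $i$ and $v$, impose

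$$vP_i+(1-v)(1-P_i)\le\sum_j\min\{p'(j),\ p(\mathcal L(i,v,j))\}. \tag{18}$$

Every whole is feasible, using point masses. Introduce a nonnegative variable for each minimum, bounded above by both arguments, and a slack variable for each inequality. The polytope then has the form required by Lemma 4, with $O(Jn2^\ell)=O(n^2M^{1/2+\eta})$ variables.

Fix a feasible point and a whole $a$, and put $\Delta_i=|P_i-\xi_i^a|$. In a good window, let $e,e'$ be the masses that $p,p'$ give to strings not near $a$. Markov's inequality gives

$$e+e'\le\frac1{\rho\ell}\sum_{i\in\text{window}}\Delta_i.$$

Apply (18) to any part $i$ with $v=1-\xi_i^a$. Its left side is $\Delta_i$. The strings $j$ not near $a$ contribute at most $e'$. For the remaining $j$, condition 1 says that $\mathcal L(i,v,j)$ contains no string near $a$. Condition 2 says that each left string occurs in at most $R$ of these sets. Hence $\max_i\Delta_i\le e'+Re$.

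Averaging over the good windows gives

$$\max_i\Delta_i\le\frac{K_0}n\sum_i\Delta_i,\qquad K_0=\frac{8R}\rho.$$

It follows that $|\Delta|\le\sqrt{K_0/n}\sum_i\Delta_i$. For a cue (2), therefore,

$$B\cdot(\xi^a-P)\ge\big(\lambda-|g|\sqrt{K_0/n}\big)\sum_i\Delta_i.$$

Take $K>2\sqrt{K_0}$. Then every maximizer has $P=\xi^a$ whenever $|g|\le2\sqrt n$, which fails with probability at most $e^{-n/2}$. Lemma 4 gives $\limsup_{\kappa\to0}\varepsilon^2\le4e^{-n/2}$, so a sufficiently small $\kappa$ works. $\square$
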